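\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\Unif}{Unif}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
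\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\nuw}{\nu_{\mathbf{w}}}
\newcommand{\wpar}{\mathbf{w}_{\parallel}}
\newcommand{\wperp}{\mathbf{w}_{\perp}}

\title{A Short Proof of Multi-Task Representation Learning\\ by Two-Layer ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pretraining on many tasks is a common way to obtain features that transfer to new ones. Collins, Hassani, Soltanolkotabi, Mokhtari and Shakkottai proved that it works for a two-layer ReLU network: if the labels of diverse binary tasks depend on a shared $r$-dimensional subspace of $\R^d$, then one gradient step on the heads followed by one on the first layer recovers that subspace. We give a short, elementary proof of their theorem. Splitting the ReLU into its odd and even parts gives the population gradient exactly, as an explicit linear term plus one covariance term. We bound the covariance by the probability that a Gaussian falls in a short interval, so no error function or series expansion appears. The sampling error is handled by the scalar Bernstein inequality in a basis adapted to each neuron. The resulting bounds are somewhat sharper than the original ones. We also prove the accompanying downstream guarantee directly, without a separation theorem for random networks, and reduce its sample and neuron complexity from $\exp(\tilde O(r^5))$ to $2^{O(r)}$.
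\end{abstract}

\section{Introduction}\label{sec:intro}

A network that is trained on many tasks, with a shared body and one linear head per task, often learns features that are useful for new tasks. Most theory for this effect treats linear models. Collins et al.~\cite{collins} established it for a two-layer ReLU network trained by gradient steps. Their main result \cite[Proposition 3.1 and Theorem 3.2]{collins} says that after a single round of alternating updates, the first layer nearly annihilates the directions that are irrelevant to the labels and stays well conditioned on the relevant ones.

The mechanism they found is simple. On average, the gradient acts twice as strongly on the relevant part of a neuron as on the irrelevant part, so weight decay can cancel the latter and leave the former. Their proof, the only one we know of, is much longer than this description and takes seventeen lemmas. It divides a $d\times d$ matrix into four blocks, writes them as Gaussian integrals conditioned on orthants, and estimates these through Taylor expansions of $\mathrm{erf}$ and $\exp$. The final rate depends on a cancellation between the correction terms of two different blocks. Separate variance and concentration estimates then treat the sampling error and the flat part of the hinge loss.

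In this work we prove the same theorem, for the same algorithm and parameter range, from three short lemmas. We use no result of \cite{collins}, and the only outside tools are textbook inequalities that we state in full. Our contributions are as follows.

\begin{itemize}[leftmargin=5mm]
\item \textbf{Short proof of representation learning.} We obtain the factor of two from the symmetry $\bx\mapsto-\bx$, as part of an exact formula for the population gradient. The remainder is a covariance, and one interval estimate bounds it in all directions (Lemma~\ref{lem:pop}). Sampling error and the hinge each take one paragraph (Lemmas~\ref{lem:conc} and~\ref{lem:hinge}). Appendix~\ref{app:main} contains the entire proof.

\item \textbf{Sharper bounds.} The powers $r^4$ and $r^{3.5}$ in the original error terms become $r^{1.5}$ and $r^2$. The bounds also no longer depend on the number of samples used to update each head (Proposition~\ref{prop:1} and Theorem~\ref{thm:1}).

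\item \textbf{Direct generalization guarantee.} The end-to-end result \cite[Theorem 3.3]{collins} relies on a separation theorem of Dirksen et al.~\cite{dirksen}. We instead write down a separating head. This makes the exponent in the downstream complexity linear in $r$ (Theorem~\ref{thm:down}), which answers the question in \cite[Remark 3.5]{collins} of whether that exponent can be lowered.
\end{itemize}

\textbf{Notations.} We keep the notation of \cite{collins} where possible. Thus $\cH^r=\{-1,1\}^r$, $[m]=\{1,\dots,m\}$, and $\chi\{\cdot\}$ is an indicator. The ReLU is $\sigma(t)=\max(t,0)$, and $\sigma'(t)=\chi\{t>0\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_i(\cdot)$ for the $i$-th largest singular value. The constants $c,C>0$, and those hidden in $O(\cdot)$ in a conclusion, depend only on the constants hidden in the hypotheses.

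\subsection{Related Work}

\textbf{Single-task learning with neural networks.} Analyses of one gradient step on the first layer include \cite{daniely,damian,ba}. Two devices that we use are standard in the theory of ReLU networks. One is the identity $\sigma(t)=(t+|t|)/2$. The other is the use of Gaussian anti-concentration to bound the chance that a small change of weights flips an activation, as in \cite{du}.

\textbf{Multitask feature learning.} Estimation of a shared linear representation is studied in \cite{tripuraneni} and, more recently, in \cite{ding}. The closest work to ours is \cite{collins}. The model, the algorithm and the choice of weight decay come from there. So do the observation that updating the heads produces a contrastive-type gradient (our equation~\eqref{eq:contrastive}), the use of Bernstein's inequality one coordinate at a time, and the comparison with a ``purified'' network in the downstream analysis. What we add is the way these quantities are evaluated and bounded.

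\textbf{Separation by random layers.} Random ReLU networks make separated classes linearly separable, using two layers \cite{dirksen,liu} or one \cite{ghosal}. The margin in \cite{ghosal} and the second-layer width in \cite{liu} depend exponentially on the number of clusters, which here is $2^r$. Our construction uses two known techniques: writing a smooth function as an average of ReLUs over a uniform bias, as in \cite{damian}, and approximating such an average by sampling \cite{rahimi}.

\section{Formulation}\label{sec:form}

This section recalls the setting of \cite{collins}.

\subsection{Pretraining tasks and data generating model}

Let $1\le r<d$. The matrix $\bM\in\R^{r\times d}$ has orthonormal rows, and the rows of $\bM_\perp$ complete them to an orthonormal basis. Put $\bP=\bM^\top\bM$ and $\bP_\perp=\bI_d-\bP$. Link functions $g_1,\dots,g_T:\cH^r\to\{-1,1\}$ are drawn independently from a distribution $\mathcal T$. A sample from task $i$ is a pair $(\bx,f_i(\bx))$ with
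\[
\bx\sim\cN(\mathbf 0,\bI_d),\qquad f_i(\bx)=g_i(\sign(\bM\bx)).
\]
The tasks are required to be diverse in the following sense.

\begin{assumption}\label{as:div}
For all distinct $\bz,\bz'\in\cH^r$, $\PP_{g\sim\mathcal T}[g(\bz)=g(\bz')]=\frac12$. Equivalently, $\E_{g\sim\mathcal T}[g(\bz)g(\bz')]=\chi\{\bz=\bz'\}$ for all $\bz,\bz'$.
\end{assumption}

A uniformly random Boolean function and a uniformly random parity both have this property.

\subsection{Learning model and loss}

The prediction for task $i$ is $\ba_i^\top\sigma(\bW\bx)$. The matrix $\bW\in\R^{m\times d}$ is shared, and the head $\ba_i\in\R^m$ belongs to the task. Biases stay at zero during pretraining, so we omit them. The loss is the hinge $\ell(\hat y,y)=\max(1-y\hat y,0)$, and $\hat{\mathcal L}_i(\bW,\ba;\hat{\mathcal D})$ is its average over a batch $\hat{\mathcal D}$ from task $i$. Any subgradient may be used at the kink of the hinge.

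\subsection{Algorithm}\label{sec:alg}

\textbf{Representation learning phase.} The heads start at zero. The rows $\bw_1,\dots,\bw_m$ of $\bW^0$ are independent $\cN(\mathbf 0,\nuw^2\bI_d)$ vectors. Each task has a batch $\hat{\mathcal D}_{i,\ba}$ with inputs $\bx'_{i,1},\dots,\bx'_{i,n_1}$ and a batch $\hat{\mathcal D}_{i,\bW}$ with inputs $\bx_{i,1},\dots,\bx_{i,n_2}$, all drawn independently. The two updates are
\begin{equation}\label{eq:alg}
\ba_i^1=-\eta\nabla_{\ba}\hat{\mathcal L}_i(\bW^0,\mathbf 0;\hat{\mathcal D}_{i,\ba}),\qquad
\bW^1=(1-\eta\lambda_{\bw})\bW^0-\frac\eta T\sum_{i=1}^T\nabla_{\bW}\hat{\mathcal L}_i(\bW^0,\ba_i^1;\hat{\mathcal D}_{i,\bW}).
\end{equation}
The factor $1-\eta\lambda_{\bw}$ is not displayed in \cite[Section 2.3]{collins}, but it is part of the objective and of the update analyzed there. We take
\begin{equation}\label{eq:params}
\eta=\Theta(1),\qquad \kappa\coloneqq\frac{\eta^2}{2^{r+1}\pi},\qquad \lambda_{\bw}=\frac{1+\kappa}{\eta},\qquad 0<\nuw=O(d^{-5/4}m^{-1/2}).
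\end{equation}
These are the parameters of \cite[Appendix A]{collins}, except that we allow $\nuw$ to be larger by a logarithmic factor.

\textbf{Downstream evaluation phase.} A downstream input is $\bv=\bM^\top\bz+\bM_\perp^\top\boldsymbol\xi$ with $(\bz,\boldsymbol\xi)\sim\Unif(\cH^r\times\cH^{d-r})$. Its label is $g(\bz)$, for an arbitrary fixed $g:\cH^r\to\{-1,1\}$. The input is embedded as
\[
\phi(\bv)=\sigma\big(\hat\bW\sigma(\alpha\bW^1\bv+\bb)+\hat\bb\big)\in\R^{\hat m},\qquad \alpha=\frac{\sqrt{2/m}}{\kappa\nuw}.
\]
The entries of $\sqrt{m/2}\,\bb$, $\sqrt{\hat m/2}\,\hat\bW$ and $\sqrt{\hat m/2}\,\hat\bb$ are independent, with laws $\Unif[-\gamma,\gamma]$, $\cN(0,1)$ and $\Unif[-\hat\gamma,\hat\gamma]$ respectively. The factor $\alpha$ brings the first layer to the normalization of \cite{dirksen}. Given $N$ independent samples, we fit a head by solving
\begin{equation}\label{eq:erm}
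\min_{\ba\in\R^{\hat m},\,\tau\in\R}\ \frac1N\sum_{l=1}^N\ell\big(\ba^\top\phi(\bv_l)+\tau,\,g(\bz_l)\big)+\frac{\hat\lambda_{\ba}}2\|\ba\|^2,
\end{equation}
breaking ties by the smallest $|\tau|$. Its population hinge loss is denoted by $\mathcal L^{\mathrm{eval}}$.

\section{Theoretical Results}\label{sec:results}

\textbf{Feature learning guarantees.} Let $\Pi_\parallel(\bW)=\bW\bP$ and $\Pi_\perp(\bW)=\bW\bP_\perp$. For a failure probability $\delta\in(0,1)$, define
\[
k=r+\log(m/\delta),\qquad L=\log(dm/\delta),\qquad \zeta=\sqrt{L/T}+L/T.
\]
The first result says that $\bW^1$ is close to $\kappa\,\Pi_\parallel(\bW^0)$.

\begin{proposition}\label{prop:1}
Suppose Assumption~\ref{as:div} holds, the parameters satisfy \eqref{eq:params}, and $\log(m/\delta)=O(d)$. Then for all $T,n_1,n_2\ge1$, with probability at least $1-\delta$,
\begin{align*}
&1.\quad \frac{1}{\nuw\sqrt m}\|\Pi_\parallel(\bW^1)-\kappa\,\Pi_\parallel(\bW^0)\|=O\Big(\frac{k^{1.5}}{2^rd}+\zeta\sqrt{dr}\Big),\\
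&2.\quad \frac{1}{\nuw\sqrt m}\|\Pi_\perp(\bW^1)\|=O\Big(\frac{k^2}{2^rd^{1.5}}+\zeta\Big(\sqrt d+\frac d{\sqrt{n_2}}\Big)\Big).
\end{align*}
\end{proposition}

Since $\Pi_\parallel(\bW^0)$ is well conditioned on the row space of $\bM$, the main theorem follows.

\begin{theorem}[Representation Learning]\label{thm:1}
In the setting of Proposition~\ref{prop:1}, suppose that $d\ge Ck^{1.5}$, $m\ge C(r+\log(1/\delta))$ and $T\ge C\,2^{2r}drL$ for a sufficiently large constant $C$. Then with probability at least $1-\delta$,
\[
\frac{\sigma_1(\Pi_\perp(\bW^1))}{\sigma_r(\Pi_\parallel(\bW^1))}=O\bigg(\frac{k^2}{d^{1.5}}+2^r\sqrt{\frac{dL}{T}}\Big(1+\sqrt{\frac d{n_2}}\Big)\bigg).
\]
\end{theorem}

\begin{remark}[The original statements follow]
Proposition 3.1 and Theorem 3.2 of \cite{collins} assume $m=O(d)$ and $\delta=\Omega(e^{-d})$. These give $\log(m/\delta)=O(d)$ and $L=O(\log(d/\delta))$. The sampling error there is
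\[
\epsilon=\frac{d\log(dTn_2/\delta)}{\sqrt{Tn_2}}\bigg(1+\sqrt{\frac{\log(T/\delta)}{n_1}}\bigg)+\frac{\sqrt{dr}\,L}{\sqrt T}.
\]
Since $\zeta=O(L/\sqrt T)$, both sampling terms in Proposition~\ref{prop:1} are $O(\epsilon)$, and the one in Theorem~\ref{thm:1} is $O(2^r\epsilon)$. The remaining terms in \cite{collins} have numerators of order $k^4$ and $k^{3.5}$ in place of our $k^{1.5}$ and $k^2$. The choice $\eta=1$ gives their coefficient $1/(2^{r+1}\pi)$. Finally, the full version of their theorem requires $d=\Omega(k^4)$, $m=\Omega(r+\log(1/\delta))$ and $T=\Omega(2^{2r}drL^2)$. With the constants in $\Omega(\cdot)$ taken large, as in their proof, these imply our hypotheses. Their further conditions on $n_1$ and $n_2$ are not needed.
\end{remark}

\textbf{Downstream performance.} The learned layer supports every task on the $r$ relevant features, with $m$, $\hat m$ and $N$ independent of $d$.

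\begin{theorem}[End-to-End Guarantee]\label{thm:down}
In the setting of Proposition~\ref{prop:1}, let $\gamma\ge0$ and $\hat\gamma\ge12(\sqrt r+\gamma)$, and put $K=16^r\hat\gamma^2$. Suppose that, for a sufficiently large constant $C$,
\[
m\ge C(r+\log(1/\delta)),\quad \hat m\ge CK^2m,\quad d\ge CKk^2,\quad T\ge CK^2d^2L,\quad Tn_2\ge CK^2d^3L.
\]
Then for every $g:\cH^r\to\{-1,1\}$ and $\hat\lambda_{\ba}>0$, with probability at least $1-\delta$,
\[
\mathcal L^{\mathrm{eval}}=O\Big(K^2\hat\lambda_{\ba}+K\sqrt{\log(2/\delta)/N}\Big).
\]
\end{theorem}

The bias ranges $\gamma=\tilde\Theta(\sqrt r)$ and $\hat\gamma=\tilde\Theta(r^3)$ of \cite{collins} give $K=2^{O(r)}$. Any $\hat\lambda_{\ba}\le N^{-1/2}$ then yields $\mathcal L^{\mathrm{eval}}\le2^{O(r)}\sqrt{\log(2/\delta)/N}$. This is \cite[Theorem 3.3]{collins} with $2^{O(r)}$ in place of $\exp(\tilde O(r^5))$, in both the hypotheses and the conclusion.

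\begin{remark}[Downstream regularization]
Theorem 3.3 of \cite{collins} does not specify $\hat\lambda_{\ba}$. Its appendix version names a value independent of $N$, and the proof then bounds the loss of a norm-constrained minimizer. Our proof covers that minimizer too (Step 4 of Appendix~\ref{app:down}). For the penalized problem with $\hat\lambda_{\ba}$ fixed as $N$ grows, we claim only the bound above, including its first term.
\end{remark}

\section{Proof Sketch}\label{sec:sketch}

We outline the proof of Proposition~\ref{prop:1} for one neuron $\bw$. Write $\wpar=\bP\bw$, $\wperp=\bP_\perp\bw$ and $\bz=\sign(\bM\bx)$.

\textbf{Step 1: Split the ReLU into odd and even parts.} As observed in \cite{collins}, averaging over tasks retains only pairs of inputs with the same $\bz$. Hence the mean update direction is $2^{-r}\E[\bu\bu^\top]\bw$, where $\bu=\E[\sigma'(\bw^\top\bx)\bx\mid\bz]$. Since $2\sigma'=1+\sign$ almost everywhere,
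\[
2\bu=\sqrt{2/\pi}\,\bM^\top\bz+\bmu(\bz),\qquad \bmu(\bz)=\E[\sign(\bw^\top\bx)\bx\mid\bz].
\]
The first summand is odd in $\bz$ and the second is even, so there are no cross terms, and
\[
\E[\bu\bu^\top]\bw=\tfrac1{2\pi}\wpar+\tfrac1{2\pi}\bw+\tfrac14\mathrm{Cov}(\bmu)\,\bw.
\]
The first term is the signal. Weight decay removes the second.

\textbf{Step 2: Bound the covariance.} If $\wpar$ were zero, $\bmu$ would be constant. Adding $\wpar$ changes the sign of $\wperp^\top\bx$ only when this Gaussian lies in an interval of length $|\wpar^\top\bx|$. That event has probability of order $\|\wpar\|/\|\wperp\|\approx\sqrt{r/d}$. On the same event $\wperp^\top\bx$ is itself small, which gains a second such factor in the irrelevant directions.

\textbf{Step 3: Pass to finite samples.} In a suitable basis, the label and the activation depend on only $r+1$ coordinates of the input. Every other coordinate of the input is independent Gaussian noise, which averages out within each batch. The flat part of the hinge is reached so rarely that Markov's inequality suffices.

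\section{Conclusion}

We have shown that the representation learning theorem of \cite{collins} follows from a symmetry, an interval estimate and Bernstein's inequality. The downstream guarantee follows from an explicit head, with complexity $2^{O(r)}$. Like the original, our analysis covers one round of updates with exactly tuned weight decay. The formula in Lemma~\ref{lem:pop} does not require $\bw$ to be close to its initialization, so it may also be useful in studying several rounds.

\begin{thebibliography}{99}
\small
\bibitem{collins} L.~Collins, H.~Hassani, M.~Soltanolkotabi, A.~Mokhtari and S.~Shakkottai. Provable multi-task representation learning by two-layer ReLU neural networks. In \emph{ICML}, PMLR 235:9292--9345, 2024. arXiv:2307.06887.
\bibitem{ba} J.~Ba, M.~A. Erdogdu, T.~Suzuki, Z.~Wang, D.~Wu and G.~Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. In \emph{NeurIPS}, 2022.
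\bibitem{damian} A.~Damian, J.~D. Lee and M.~Soltanolkotabi. Neural networks can learn representations with gradient descent. In \emph{COLT}, 2022.
\bibitem{daniely} A.~Daniely and E.~Malach. Learning parities with neural networks. In \emph{NeurIPS}, 2020.
\bibitem{ding} S.~Ding, F.~Du and C.~Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473, 2026.
\bibitem{dirksen} S.~Dirksen, M.~Genzel, L.~Jacques and A.~Stollenwerk. The separation capacity of random neural networks. \emph{JMLR}, 23, 2022. arXiv:2108.00207.
\bibitem{du} S.~S. Du, X.~Zhai, B.~P\'oczos and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. In \emph{ICLR}, 2019.
\bibitem{ghosal} P.~Ghosal, S.~Mahankali and Y.~Sun. Randomly initialized one-layer neural networks make data linearly separable. arXiv:2205.11716, 2022.
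\bibitem{liu} Y.~Liu and J.~Yang. Two-layer random ReLU networks can separate disjoint classes. arXiv:2611.04211, 2026.
\bibitem{rahimi} A.~Rahimi and B.~Recht. Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning. In \emph{NeurIPS}, 2008.
\bibitem{ssbd} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem{tripuraneni} N.~Tripuraneni, C.~Jin and M.~I. Jordan. Provable meta-learning of linear representations. In \emph{ICML}, 2021. arXiv:2002.11684.
\bibitem{ver12} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.
\bibitem{ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Proofs of Proposition~\ref{prop:1} and Theorem~\ref{thm:1}}\label{app:main}

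\subsection{General facts}

For $p=1,2$, let $\|X\|_{\psi_p}=\inf\{s>0:\E e^{|X/s|^p}\le2\}$. These are norms, they are monotone in $|X|$, and an $\cN(0,s^2)$ variable has $\psi_2$ norm at most $2s$. We use three textbook facts.

\begin{enumerate}[label=(F\arabic*),leftmargin=11mm]
\item\label{F1} For any $X$ and $Y$, $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$ and $\PP(|X|\ge t)\le2e^{-t/\|X\|_{\psi_1}}$ \cite[Section 2.7]{ver18}.
\item\label{F2} (Bernstein) With probability at least $1-2e^{-t}$, the average of $n$ independent copies of $X$ is within $C\|X\|_{\psi_1}(\sqrt{t/n}+t/n)$ of $\E X$ \cite[Section 2.8]{ver18}.
\item\label{F3} For $p\ge q$, with probability at least $1-2e^{-t^2/2}$, all singular values of a $p\times q$ standard Gaussian matrix are within $\sqrt q+t$ of $\sqrt p$ \cite[Corollary 5.35]{ver12}. The case $q=1$ bounds the norm of a Gaussian vector.
\end{enumerate}

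\subsection{Finite-task and finite-sample concentration results}

We treat $\bW^0$ as fixed until Section~\ref{app:full}. For $\bw\in\R^d$, write $\wpar=\bP\bw$ and $\wperp=\bP_\perp\bw$, and define
\[
A_i(\bw)=\frac1{n_1}\sum_{l=1}^{n_1}f_i(\bx'_{i,l})\,\sigma(\bw^\top\bx'_{i,l}),\qquad
\bp_i(\bw)=\frac1{n_2}\sum_{l=1}^{n_2}f_i(\bx_{i,l})\,\sigma'(\bw^\top\bx_{i,l})\,\bx_{i,l}.
\]
Let $\hat\bq(\bw)=\frac1T\sum_iA_i(\bw)\bp_i(\bw)$ and $\bq(\bw)=\E\hat\bq(\bw)$. By the triangle inequality,
\begin{equation}\label{eq:A}
\|A_i(\bw)\|_{\psi_2}\le2\|\bw\|,\qquad \E A_i(\bw)^2\le\|\bw\|^2.
\end{equation}
All predictions are zero at initialization, so the $j$-th entry of $\ba_i^1$ is $\eta A_i(\bw_j)$. In the second update, the prediction at $\bx_{i,l}$ is therefore $\hat y_{i,l}=\eta\sum_jA_i(\bw_j)\sigma(\bw_j^\top\bx_{i,l})$. The hinge has slope $-s_{i,l}f_i(\bx_{i,l})$ there, where $s_{i,l}\in[0,1]$, and $s_{i,l}=1$ if $|\hat y_{i,l}|<1$. Since $1-\eta\lambda_{\bw}=-\kappa$, the $j$-th row of the update \eqref{eq:alg} is
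\begin{equation}\label{eq:update}
\bw_j^1=-\kappa\bw_j+\eta^2\big(\hat\bq(\bw_j)+\bDel_j\big),\qquad
\|\bDel_j\|\le\frac1{Tn_2}\sum_{i,l}\chi\{|\hat y_{i,l}|\ge1\}\,|A_i(\bw_j)|\,\|\bx_{i,l}\|,
\end{equation}
where $\bDel_j$ corrects for the samples with $s_{i,l}\ne1$.

\begin{lemma}[Sampling error]\label{lem:conc}
Fix $\bw$ with $\wperp\ne\mathbf 0$. With probability at least $1-\delta/(3m)$,
\[
\|\bP(\hat\bq(\bw)-\bq(\bw))\|\le C\zeta\sqrt r\,\|\bw\|,\qquad
\|\bP_\perp(\hat\bq(\bw)-\bq(\bw))\|\le C\zeta\sqrt{1+d/n_2}\,\|\bw\|.
\]
\end{lemma}

\begin{proof}
Take an orthonormal basis $\be_1,\dots,\be_d$ that begins with the rows of $\bM$, followed by $\wperp/\|\wperp\|$. For every $h$, the triangle inequality gives $\|\be_h^\top\bp_i(\bw)\|_{\psi_2}\le2$. Now condition on $g_i$ and on the first $r+1$ coordinates of the inputs. This fixes every factor $f_i(\bx_{i,l})\sigma'(\bw^\top\bx_{i,l})$. Hence for $h>r+1$, the variable $\be_h^\top\bp_i(\bw)$ is conditionally a centered Gaussian of variance at most $1/n_2$, and its $\psi_2$ norm is at most $2/\sqrt{n_2}$. By \eqref{eq:A} and \ref{F1}, the $h$-th coordinate of $A_i(\bw)\bp_i(\bw)$ has $\psi_1$ norm at most $4\|\bw\|$ if $h\le r+1$, and at most $4\|\bw\|/\sqrt{n_2}$ otherwise. These vectors are i.i.d.\ over $i$. Apply \ref{F2} to each coordinate with $t=\log(6dm/\delta)$, and sum the squares over $h\le r$ and over $h>r$.
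\end{proof}

\begin{lemma}[Flat part of the hinge]\label{lem:hinge}
For each $j$, $\E\|\bDel_j\|\le\sqrt{2d}\,\|\bw_j\|\exp\big(-1/(8\eta\|\bW^0\|_F^2)\big)$.
\end{lemma}

\begin{proof}
By \eqref{eq:A} and \ref{F1}, $\|\hat y_{i,l}\|_{\psi_1}\le4\eta\|\bW^0\|_F^2$, so $\PP(|\hat y_{i,l}|\ge1)\le2\exp(-1/(4\eta\|\bW^0\|_F^2))$. As $\bx_{i,l}$ is independent of $A_i(\bw_j)$, we also have $\E[A_i(\bw_j)^2\|\bx_{i,l}\|^2]\le d\|\bw_j\|^2$. Apply Cauchy--Schwarz to each term of the sum in \eqref{eq:update}.
\end{proof}

\subsection{Analysis of the population gradient}

\begin{lemma}[Population gradient]\label{lem:pop}
Let $\wperp\ne\mathbf 0$ and $\theta=\min(1,\|\wpar\|/\|\wperp\|)$. Then
\[
2^r\bq(\bw)=\tfrac1{2\pi}(\bw+\wpar)+\brho(\bw),\qquad
\|\bP\brho(\bw)\|\le\theta^2\|\wpar\|,\qquad \|\bP_\perp\brho(\bw)\|\le\theta^3\|\wpar\|.
\]
\end{lemma}

\begin{proof}
\emph{An exact formula.} Let $\bx\sim\cN(\mathbf 0,\bI_d)$, so that $\bz=\sign(\bM\bx)$ is uniform on $\cH^r$. Put $\bu(\bz)=\E[\sigma'(\bw^\top\bx)\bx\mid\bz]$. Given $g_i$, the variables $\bp_i(\bw)$ and $A_i(\bw)$ are independent. The first has mean $2^{-r}\sum_{\bz}g_i(\bz)\bu(\bz)$, and the mean of the second is the inner product of this vector with $\bw$. Multiplying and using Assumption~\ref{as:div} gives
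\begin{equation}\label{eq:contrastive}
2^r\bq(\bw)=\E[\bu(\bz)\bu(\bz)^\top]\,\bw.
\end{equation}
Write $2\bu(\bz)=\sqrt{2/\pi}\,\bM^\top\bz+\bmu(\bz)$, where the first term is $\E[\bx\mid\bz]$ and $\bmu(\bz)=\E[\sign(\bw^\top\bx)\bx\mid\bz]$. The substitution $\bx\mapsto-\bx$ shows that $\bmu(-\bz)=\bmu(\bz)$, so $\E[\bz\bmu(\bz)^\top]=\mathbf 0$. Also $\E\bmu(\bz)=\sqrt{2/\pi}\,\bw/\|\bw\|$. With $\bSig$ the covariance matrix of $\bmu(\bz)$, we obtain
\[
\E[\bu(\bz)\bu(\bz)^\top]=\frac1{2\pi}\Big(\bP+\frac{\bw\bw^\top}{\|\bw\|^2}\Big)+\frac14\bSig.
\]
This is the claimed formula, with $\brho(\bw)=\frac14\bSig\bw$.

\emph{The covariance.} For $\be\in\R^d$, let $\|\be\|_{\bSig}=(\be^\top\bSig\be)^{1/2}$ be the standard deviation of $\be^\top\bmu(\bz)$. Jensen's inequality gives $\|\be\|_{\bSig}\le\|\be\|$, so $\|\bSig\|\le1$. This settles the case $\theta=1$, in which $\|\bw\|\le2\|\wpar\|$.

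Suppose $\theta<1$, and let $D=\sign(\bw^\top\bx)-\sign(\wperp^\top\bx)$. The vector $\E[\sign(\wperp^\top\bx)\bx\mid\bM\bx]=\sqrt{2/\pi}\,\wperp/\|\wperp\|$ is constant, so $\bmu(\bz)$ differs from $\E[D\bx\mid\bz]$ by a constant. By Jensen's inequality again,
\begin{equation}\label{eq:jensen}
\|\be\|_{\bSig}^2\le\E\Big[\big(\E[D\,\be^\top\bx\mid\bM\bx]\big)^2\Big].
\end{equation}
Now $D\ne0$ only if $\wperp^\top\bx$ lies between $0$ and $-\wpar^\top\bx$. The variable $\wperp^\top\bx$ is independent of $\bM\bx$ and has density at most $1/(\sqrt{2\pi}\|\wperp\|)$. Since $|D|\le2$,
\begin{equation}\label{eq:interval}
\E\big[|D|\;\big|\;\bM\bx\big]\le\sqrt{\frac2\pi}\,\frac{|\wpar^\top\bx|}{\|\wperp\|},\qquad |D\,\wperp^\top\bx|\le|D|\,|\wpar^\top\bx|.
\end{equation}
If $\be\in\row(\bM)$, then $\be^\top\bx$ is a function of $\bM\bx$, and \eqref{eq:jensen} and \eqref{eq:interval} give
\[
\|\be\|_{\bSig}^2\le\frac2\pi\,\frac{\E[(\be^\top\bx)^2(\wpar^\top\bx)^2]}{\|\wperp\|^2}\le\frac6\pi\theta^2\|\be\|^2\le2\theta^2\|\be\|^2.
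\]
By the second part of \eqref{eq:interval}, the bound just obtained for $\be=\wpar$ also holds for $\wperp$. That is, $\|\wperp\|_{\bSig}\le\sqrt2\,\theta\|\wpar\|=\sqrt2\,\theta^2\|\wperp\|$. If $\be$ is orthogonal to both $\row(\bM)$ and $\wperp$, then $\be^\top\bx$ is independent of $(D,\bM\bx)$, so $\|\be\|_{\bSig}=0$. Hence, for every unit vector $\be$,
\[
\|\bP\be\|_{\bSig}\le\sqrt2\,\theta,\qquad \|\bP_\perp\be\|_{\bSig}\le\sqrt2\,\theta^2,\qquad \|\bw\|_{\bSig}\le2\sqrt2\,\theta\|\wpar\|.
\]
Cauchy--Schwarz for $\bSig$ now gives $|\be^\top\bP\bSig\bw|\le4\theta^2\|\wpar\|$ and $|\be^\top\bP_\perp\bSig\bw|\le4\theta^3\|\wpar\|$.
\end{proof}

\subsection{Full results}\label{app:full}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
Almost surely $\bP_\perp\bw_j\ne\mathbf 0$ for all $j$. Insert Lemma~\ref{lem:pop} into \eqref{eq:update}. The multiples of $\bw_j$ cancel by the definition of $\kappa$, leaving
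\begin{equation}\label{eq:three}
\bw_j^1-\kappa\bP\bw_j=\eta^2\Big(2^{-r}\brho(\bw_j)+\big(\hat\bq(\bw_j)-\bq(\bw_j)\big)+\bDel_j\Big).
\end{equation}
By \ref{F3}, with probability at least $1-\delta/3$, every $j$ satisfies
\[
\|\bP\bw_j\|\le C\nuw\sqrt k,\qquad \big|\|\bP_\perp\bw_j\|-\nuw\sqrt d\big|\le C\nuw\sqrt k.
\]
Fix such a $\bW^0$. Since $k=O(d)$, we have $\|\bw_j\|=O(\nuw\sqrt d)$. We bound the three terms of \eqref{eq:three} in turn.

Each neuron has $\theta\le2C\sqrt{k/d}$, because either this bound exceeds $1$ or $\|\bP_\perp\bw_j\|\ge\nuw\sqrt d/2$. So the projections of $\brho(\bw_j)$ by $\bP$ and $\bP_\perp$ have norms $O(\nuw k^{1.5}/d)$ and $O(\nuw k^2/d^{1.5})$.

By Lemma~\ref{lem:conc}, with probability at least $1-\delta/3$, the two projections of the second term have norms $O(\nuw\zeta\sqrt{dr})$ and $O(\nuw\zeta(\sqrt d+d/\sqrt{n_2}))$ for all $j$.

Finally, \eqref{eq:params} gives $\eta\|\bW^0\|_F^2=O(d^{-1.5})$. By Lemma~\ref{lem:hinge} and Markov's inequality, with probability at least $1-\delta/3$,
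\[
\sum_j\|\bDel_j\|=O\Big(\nuw\frac{dm}{\delta}\,e^{-cd^{1.5}}\Big)=O\Big(\frac{\nuw}{2^rd^{1.5}}\Big),
\]
where we used $2^rd^{2.5}m/\delta=e^{O(d)}$. This is absorbed by the bounds on the first term. The proposition follows because the spectral norm of a matrix with $m$ rows is at most $\sqrt m$ times its largest row norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
The matrix $\bW^0\bM^\top/\nuw$ is an $m\times r$ standard Gaussian matrix. By \ref{F3} and the bound on $m$, $\sigma_r(\Pi_\parallel(\bW^0))\ge\nuw\sqrt m/2$ with probability at least $1-\delta/2$. Apply Proposition~\ref{prop:1} with $\delta/2$, and note that $T\ge L$ gives $\zeta\le2\sqrt{L/T}$. Since $\kappa=\Theta(2^{-r})$, the bounds on $d$ and $T$ make the right side of part 1 at most $\kappa/4$. By Weyl's inequality, $\sigma_r(\Pi_\parallel(\bW^1))\ge\kappa\nuw\sqrt m/4$. Combining this with part 2 completes the proof.
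\end{proof}

\section{Proof of Downstream Guarantees}\label{app:down}

We prove Theorem~\ref{thm:down} in four steps, each with failure probability at most $\delta/4$. Let $\bG=\bW^0\bM^\top/\nuw$, an $m\times r$ standard Gaussian matrix. Following \cite{collins}, we compare the learned first layer with a purified one:
\[
\bh(\bv)=\sigma(\alpha\bW^1\bv+\bb),\qquad
\bh_{\bz}=\sigma\big(\alpha\kappa\,\Pi_\parallel(\bW^0)\bv+\bb\big)=\sigma\big(\sqrt{2/m}\,\bG\bz+\bb\big).
\]

\textbf{Step 1: The purified layer keeps the vertices apart.} We claim that for all $\bz\ne\bz'$,
\begin{equation}\label{eq:apart}
\|\bh_{\bz}\|\le\hat\gamma/4,\qquad \|\bh_{\bz}-\bh_{\bz'}\|\ge1/3.
\end{equation}
By \ref{F3}, $\|\bG\|\le2\sqrt m$, so $\|\bh_{\bz}\|\le3(\sqrt r+\gamma)\le\hat\gamma/4$. For the second bound, write the preactivations of one neuron at $\bz$ and $\bz'$ as $\sqrt{2/m}\,(U\pm V)$. Here $V$ is a centered Gaussian with variance $\|\bz-\bz'\|^2/4\ge1$, and $(U,V)$ has the same law as $(-U,-V)$. So the event $\{U\ge0,\ |V|\ge\frac12\}$ has probability at least $\frac12\PP(|V|\ge\frac12)\ge0.3$. On this event $|\sigma(U+V)-\sigma(U-V)|\ge\frac12$. By Hoeffding's inequality it occurs for at least $m/4$ neurons, except with probability $e^{-m/200}$, and then $\|\bh_{\bz}-\bh_{\bz'}\|^2\ge1/8$. A union bound over at most $4^r$ pairs proves \eqref{eq:apart}.

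\medskip
\textbf{Step 2: An explicit head for the purified embedding.} Fix a first layer satisfying \eqref{eq:apart}. Let $\bom\sim\cN(\mathbf 0,\bI_m)$ and $\beta\sim\Unif[-\hat\gamma,\hat\gamma]$ be independent. Using the $C^2$ bump $\Lambda(t)=\max(1-t^2,0)^3$, define
\[
H_{\bom}(t)=\sum_{\bz\in\cH^r}g(\bz)\,\chi\{|\bom^\top\bh_{\bz}|\le\hat\gamma/2\}\,\Lambda\big(2^{r+4}(t-\bom^\top\bh_{\bz})\big),\qquad
Q(\bom,\beta)=2\hat\gamma H_{\bom}''(-\beta).
\]
Then $|Q|=O(8^r\hat\gamma)$. Since $H_{\bom}$ is supported in $[-\hat\gamma,\hat\gamma]$, integration by parts gives
\[
\E_\beta[Q(\bom,\beta)\sigma(t+\beta)]=\int_{\R}H_{\bom}''(s)\,\sigma(t-s)\,ds=H_{\bom}(t).
\]
Take $t=\bom^\top\bh_{\bz}$. By \eqref{eq:apart}, Chebyshev's inequality and the bound on the Gaussian density,
\begin{align*}
g(\bz)\E[Q(\bom,\beta)\sigma(\bom^\top\bh_{\bz}+\beta)]
&\ge\PP\big(|\bom^\top\bh_{\bz}|\le\hat\gamma/2\big)-\sum_{\bz'\ne\bz}\PP\big(|\bom^\top(\bh_{\bz}-\bh_{\bz'})|\le2^{-r-4}\big)\\
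&\ge\tfrac34-2^r\cdot3\cdot2^{-r-4}\ \ge\ \tfrac12.
\end{align*}
The variable inside the expectation has $\psi_1$ norm $O(8^r\hat\gamma^2)=O(K)$. The rows of $(\hat\bW,\hat\bb)$ are $\sqrt{2/\hat m}\,(\bom_l,\beta_l)$, where the $(\bom_l,\beta_l)$ are independent copies of $(\bom,\beta)$. Set $a_l^*=8Q(\bom_l,\beta_l)/\sqrt{2\hat m}$, so that $\|\ba^*\|\le B$ for a deterministic $B$ with $1\le B=O(8^r\hat\gamma)$. Apply \ref{F2} with $t=O(r+\log(1/\delta))=O(m)$. Since $\hat m\ge CK^2m$, each of the following $2^r$ averages is within $\frac14$ of its mean, and so
\begin{equation}\label{eq:margin}
g(\bz)\,(\ba^*)^\top\sigma(\hat\bW\bh_{\bz}+\hat\bb)=8\cdot\frac1{\hat m}\sum_{l=1}^{\hat m}g(\bz)Q(\bom_l,\beta_l)\sigma(\bom_l^\top\bh_{\bz}+\beta_l)\ge2\qquad\text{for all }\bz\in\cH^r.
\end{equation}

\medskip
\textbf{Step 3: The same head works for the learned embedding.} Every downstream input satisfies $\|\bP\bv\|=\sqrt r$ and $\|\bP_\perp\bv\|\le\sqrt d$. Also $\alpha\nuw\sqrt m=O(2^r)$ and $r\le k\le\sqrt d$. Since $\sigma$ is $1$-Lipschitz, Proposition~\ref{prop:1} gives, for all $\bv$ simultaneously,
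\[
\|\bh(\bv)-\bh_{\bz}\|\le\alpha\big\|(\bW^1-\kappa\,\Pi_\parallel(\bW^0))\bv\big\|
=O\bigg(\frac{k^2}{d}+2^r\Big(d+\frac{d^{1.5}}{\sqrt{n_2}}\Big)\sqrt{\frac LT}\bigg)\le\frac1{3B}.
\]
The last step uses $2^rB=O(K)$ and the hypotheses on $d$, $T$ and $Tn_2$. By \ref{F3}, $\|\hat\bW\|\le3$. Replacing $\bh_{\bz}$ by $\bh(\bv)$ therefore changes the left side of \eqref{eq:margin} by at most $1$. Hence $g(\bz)(\ba^*)^\top\phi(\bv)\ge1$, and $(\ba^*,0)$ has zero hinge loss on every input. Moreover, $\|\phi(\bv)\|\le3(\hat\gamma/4+1)+\sqrt2\,\hat\gamma\le R$, where $R\coloneqq3\hat\gamma$.

\medskip
\textbf{Step 4: Learning the head.} Let $(\ba,\tau)$ solve \eqref{eq:erm}. Comparison with $(\ba^*,0)$ shows that $\|\ba\|\le B$ and that the empirical hinge loss is at most $\hat\lambda_{\ba}B^2/2$. Since $|\ba^\top\phi(\bv)|\le BR$, truncating $\tau$ to $[-1-BR,1+BR]$ increases the loss on no sample. The tie-breaking rule thus gives $|\tau|\le1+BR$.

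We now use a standard bound \cite[Theorem 26.12]{ssbd}. For features of norm at most $R'$, with probability at least $1-\delta'$, every linear predictor of norm at most $B'$ has population hinge loss at most its empirical hinge loss plus
\[
2B'R'/\sqrt N+(1+B'R')\sqrt{2\log(2/\delta')/N}.
\]
Apply it to the features $(\phi(\bv),R)$ and the predictor $(\ba,\tau/R)$, with $R'=2R$, $B'=3B$ and $\delta'=\delta/4$. As $BR=O(K)$, we get
\[
\mathcal L^{\mathrm{eval}}=O\Big(K^2\hat\lambda_{\ba}+K\sqrt{\log(2/\delta)/N}\Big),
\]
which proves Theorem~\ref{thm:down}. If one instead minimizes the empirical hinge loss subject to $\|(\ba,\tau)\|\le B''$ for some $B''\ge B$, the minimum is zero, and the same bound gives a population loss of $O(B''R\sqrt{\log(2/\delta)/N})$. \hfill$\square$

\end{document}
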